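\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mathpazo,tcolorbox}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\newtcolorbox{inwords}[1]{colback=black!3,colframe=black,colbacktitle=black!3,
  coltitle=black,boxrule=0.6pt,title={\textsc{#1}}}

\title{Approximate Incentive Compatibility in Two-Stage Energy Markets:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

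\begin{abstract}
\noindent
A buyer of electricity who also owns balancing generation, called a prosumer, can profit from understating her day-ahead demand. Koumpis, Kar, Tassiulas and Zampetakis counter this with a scoring-rule penalty. Their main theorem bounds the gain from under-reporting in a large market by $\varepsilon+\|w\|_2^2/(2\mu)$, where $w$ lists the buyer's balancing profits and $\mu$ is the strong convexity parameter of the rule. We give a short, self-contained argument in which one application of Cauchy--Schwarz replaces both their interpolation of the supply curve and the Kolmogorov--Rogozin inequality. We use their assumptions on allocation, prices, demand variability and Bregman betweenness, and we make explicit that the day-ahead price range stays bounded as the market grows.

The theorem needs a correction. The penalty is clipped at zero, the original proof overlooks the clipping, and we show by example that the bound can fail once a prosumer's balancing profit is counted. We prove a bound for all players that has one further term, accounting for clipping. That term vanishes for consumers, whenever the original proof's treatment of the penalty is valid, and for all players if the clipping is removed. In these cases we obtain the original bound, with $\varepsilon$ of order $n^{-1/2}$ for $n$ buyers.
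\end{abstract}

\tableofcontents

\section{Introduction}

Electricity for a given hour is traded twice. Buyers first order it a day in advance. At delivery, the system operator covers any shortfall by calling on balancing units, and pays all of them the cost of the most expensive unit called. A buyer who owns a cheap balancing unit therefore has a reason to order too little. The larger shortfall may bring a dearer unit into service and raise the price of her own output.

\citet{KKTZ}, henceforth KKTZ, propose a charge for this behavior. The operator converts each report into a forecast of the shortfall, scores it, and compares the score with that of a forecast made without the report. If the report worsens the score, the buyer pays the difference. If it improves the score, the difference is clipped to zero. Their main result, Theorem~3, asserts that for each $\varepsilon>0$, in every sufficiently large market,
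\begin{equation}\label{eq:target}
\text{expected gain from any under-report}\;\le\;\varepsilon+\frac{\|w\|_2^2}{2\mu}.
\end{equation}

Most of the work goes into the term $\varepsilon$. KKTZ approximate the supply curve by a piecewise linear function, isolate the event that a deviation crosses a breakpoint, and estimate its probability by citing the Kolmogorov--Rogozin inequality. This raises a question.
\begin{quote}\itshape
Can the guarantee be derived from first principles, using nothing about the supply curve except that it is bounded and nondecreasing?
\end{quote}

\subsection{Our Contributions}

Section~\ref{sec:model} recalls the model, Section~\ref{sec:incentives} bounds the gain from moving the day-ahead price, and Section~\ref{sec:mechanism} adds balancing profits and the penalty. The hypotheses are those of the KKTZ proof, restated as Assumptions~\ref{as:alloc}--\ref{as:bregman}. In large-market statements, individual demands and the day-ahead price range stay bounded. The price range is automatically bounded when valuations or production costs are, and some condition of this kind is necessary (Remark~\ref{rem:range}).

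\begin{enumerate}[label=(\arabic*)]
\item \textbf{An elementary bound on price manipulation} (Lemma~\ref{lem:shift} and Theorem~\ref{thm:consumer}). A buyer saves at most $O(n^{-1/2})$ in expectation on her energy bill by under-reporting. The constant is explicit, and the proof uses only monotonicity and Cauchy--Schwarz.

\item \textbf{A short proof of the incentive guarantee} (Theorem~\ref{thm:main} and Corollary~\ref{cor:bic}). A single computation treats consumers and prosumers. It gives \eqref{eq:target} with an added term for the part of the penalty lost to clipping. It gives \eqref{eq:target} itself for consumers, for prosumers when nothing is lost to clipping, and for everyone under the unclipped penalty.

\item \textbf{The added term cannot be dropped} (Proposition~\ref{prop:counter}). In a family of markets satisfying all the assumptions, a prosumer facing the clipped penalty gains a fixed positive amount, however large $n$ and $\mu$ are.
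\end{enumerate}

These results relate to Theorem~3 of KKTZ as follows. The inequality displayed there is written with the utility $U_i$, which omits balancing profit. We prove that inequality for every player. Their proof and discussion concern the utility $U_i^\alpha$, which includes this profit. \emph{For that utility and the clipped penalty, the unrestricted statement is false, so we prove a corrected statement instead.} Their proof equates the increase in the penalty with the loss in score, and we obtain \eqref{eq:target} in every case where that equality holds.

\subsection{Related Work}

The argument draws on three lines of work. We cite them for credit, and none of their results is used without proof.

\paragraph*{Scoring Rules and Imbalance Settlement.}
The only earlier proof of \eqref{eq:target} known to us is that of KKTZ. The model, the mechanism and the decomposition of the gain are theirs, as is the comparison of a linear profit with a quadratic penalty. The description of proper scoring rules by convex potentials is classical \citep{Savage,GR}. \citet{Boutilier} used strong convexity to limit misreporting by a forecaster with a stake in the resulting decision.

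\paragraph*{Anti-Concentration.}
Lemma~\ref{lem:shift} is a form of the inequality of \citet{Kolmogorov} and \citet{Rogozin}, and we claim no novelty for the estimate. The standard proofs either extract a two-point component from each summand and apply Sperner's theorem in the manner of \citet{Erdos}, or use characteristic functions \citep{Esseen}. Our low and high events come from the first approach; see in particular \citet[Theorem~3.1]{AGKW}. We need neither the two-point decomposition nor a bound on antichains.

\paragraph*{Influence in Large Markets.}
The decay of price manipulation with market size goes back to \citet{RP}; see also \citet{AB}. \citet{MP} and \citet{ANS} show that independent players have a small average effect on a bounded outcome. Our variance step is the Cauchy--Schwarz proof of this fact, as in \citet[Lemma~3.2]{GRYY} and in the familiar bound on the total influence of a monotone Boolean function \citep{ODonnell}. We combine it with a pointwise comparison, which transfers the bound from the average opponent to the particular buyer who deviates.

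\section{Institutional Background and Model}\label{sec:model}

We use the model of KKTZ in the reduced form on which their incentive analysis rests. There are $n$ buyers and one delivery slot. Fix a buyer $i$ with valuation $v$ and true demand $d\in[0,\bar d]$, who reports $x\in[0,d]$. The others report their true demands $d_{-i}=(d_j)_{j\ne i}$, which are independent under her belief. Put
\[
T=\sum_{j\ne i}d_j .
\]
Realized total consumption $D$ is random. It may depend on $d_{-i}$, but it does not depend on $x$.

\subsection{The Day-Ahead Mechanism}

Producers are dispatched in order of cost. When $y$ units are scheduled, the price is the cost $c(y)\ge0$ of the marginal producer. The function $c$ is nondecreasing, and we extend it to $\R$ by its end values.

\begin{assumption}[Certain allocation]\label{as:alloc}
Almost surely, for every $x\in[0,d]$, all orders are accepted in full at the price $c(T+x)<v$.
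\end{assumption}

As in the gain computation of KKTZ, the report $x=0$ counts as an accepted order. Let $R$ be the length of a fixed interval that almost surely contains all the prices $c(T+x)$. One can always take $R=v$, or the difference between the largest and smallest day-ahead costs. Truncating $c$ to this interval changes no realized price, so we assume that $c$ takes all its values there.

\subsection{The Real-Time Mechanism}

The imbalance is $\rho(x)=D-T-x$. It is covered in order of cost by $K$ units, with costs $\bar c_1<\dots<\bar c_K$ and capacities $\bar g_1,\dots,\bar g_K$ whose total is sufficient. The \emph{bin} $B_k$ is the interval of imbalances at which unit $k$ is marginal. We extend the first and last bins to half-lines, so that the bins partition $\R$. The real-time price is the nondecreasing function $\bar c$ that equals $\bar c_k$ on $B_k$.

Buyer $i$ owns a share $\alpha_s\ge0$ of unit $s$. When unit $k$ is marginal, the cheaper units run at capacity, unit $k$ breaks even, and the others are idle. Her balancing profit in bin $k$ is therefore
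\[
w_k=\sum_{s<k}\alpha_s(\bar c_k-\bar c_s)\,\bar g_s .
\]
A \emph{consumer} owns no shares and has $w=0$. The utilities without and with balancing profit are
\[
U(x)=vd-x\,c(T+x)-(d-x)\,\bar c(\rho(x)),
\qquad
U^\alpha(x)=U(x)+\sum_k w_k\ind\{\rho(x)\in B_k\}.
\]
A report $x$ induces the forecast $P_x=\big(\Pr(\rho(x)\in B_k\mid d_{-i})\big)_{k\le K}$. Given $d_{-i}$, the expected balancing profit is $\langle w,P_x\rangle$.

\section{Incentives}\label{sec:incentives}

\subsection{Setup}

The next two assumptions are those of Theorem~1 of KKTZ, which the proof of their Theorem~3 invokes.

\begin{assumption}[Real-time energy is no cheaper on average]\label{as:price}
$\E\,c(T+d)\le\E\,\bar c(\rho(d))$.
\end{assumption}

\begin{assumption}[Demand variability]\label{as:var}
There are constants $h>0$ and $\kappa,r\in(0,1]$, and a set $V$ of $m\ge rn$ buyers other than $i$, such that $\Pr(a\le d_j\le a+h)\le1-\kappa$ for all $j\in V$ and $a\in\R$.
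\end{assumption}

\subsection{Shifting Aggregate Demand}

\begin{lemma}[Effect of a shift on a monotone function]\label{lem:shift}
Under Assumption~\ref{as:var}, let $f:\R\to\R$ be nondecreasing, with values in an interval of length $R$. Then
\[
\E f(T+h)-\E f(T)\;\le\;R\sqrt{\frac{2}{\kappa m}} .
\]
\end{lemma}

\begin{inwords}{Why a shift matters little}
Moving one buyer from low demand to high demand adds at least $h$ to the total. But conditioning a randomly chosen buyer to be low, or to be high, hardly changes the distribution of a large market.
\end{inwords}

\begin{proof}
For $j\in V$ choose a quantile $a_j$ with $\Pr(d_j<a_j)\le\kappa/2\le\Pr(d_j\le a_j)$. Each of the events
\[
A_j^-=\{d_j\le a_j\},\qquad A_j^+=\{d_j>a_j+h\}
\]
has probability at least $\kappa/2$, the second by Assumption~\ref{as:var}. Since $f$ is nondecreasing and $T-d_j$ is independent of $d_j$,
\[
\E\big[f(T+h)\mid A_j^-\big]\;\le\;\E f(T-d_j+a_j+h)\;\le\;\E\big[f(T)\mid A_j^+\big].
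\]
Averaging over $j\in V$ gives
\[
\E\big[Y^-f(T+h)\big]\le\E\big[Y^+f(T)\big],
\qquad\text{where}\quad
Y^\pm=\frac1m\sum_{j\in V}\frac{\ind_{A_j^\pm}}{\Pr(A_j^\pm)} .
\]
Each $Y^\pm$ has mean $1$ and, by independence, variance at most $2/(\kappa m)$. Both $f(T)$ and $f(T+h)$ have standard deviation at most $R/2$. By Cauchy--Schwarz,
\[
\E f(T+h)-\E f(T)\;\le\;\Cov\big(Y^+,f(T)\big)-\Cov\big(Y^-,f(T+h)\big)\;\le\;R\sqrt{\frac2{\kappa m}} .\qedhere
\]
\end{proof}

\subsection{Consumers}

\begin{theorem}[Savings on the energy bill]\label{thm:consumer}
Under Assumptions~\ref{as:alloc}--\ref{as:var}, for every $x\in[0,d]$,
\[
\E\big[U(x)-U(d)\big]\;\le\;\varepsilon(n):=\bar d\,\Big\lceil\frac{\bar d}{h}\Big\rceil\,R\,\sqrt{\frac{2}{\kappa rn}} .
\]
\end{theorem}

\begin{proof}
By the definition of $U$,
\begin{equation}\label{eq:bill}
U(x)-U(d)=x\big[c(T+d)-c(T+x)\big]+(d-x)\big[c(T+d)-\bar c(\rho(x))\big].
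\end{equation}
The second bracket has nonpositive mean, by $\rho(x)\ge\rho(d)$ and Assumption~\ref{as:price}. The first bracket is at most $c(T+x+kh)-c(T+x)$, where $k=\lceil\bar d/h\rceil$. Apply Lemma~\ref{lem:shift} to $f(y)=c(y+x+sh)$ for $s=0,\dots,k-1$ and add the results. Since $x\le\bar d$ and $m\ge rn$, the claim follows.
\end{proof}

\section{Mechanism Design}\label{sec:mechanism}

\subsection{The Contrastive Payment}

Let $\|\cdot\|$ be a norm on $\R^K$, with dual norm $\|\cdot\|_*$. The scoring rule generated by a convex potential $\phi$ gives a forecast $P$, under a distribution $Q$, the expected score
\[
S(P,Q)=\phi(P)+\langle\nabla\phi(P),Q-P\rangle .
\]
The Bregman divergence is $D_\phi(Q\|P)=\phi(Q)-S(P,Q)$. We take $\phi$ to be $\mu$-strongly convex with $\mu>0$, which means that
\begin{equation}\label{eq:convex}
D_\phi(P\|P')\ge\frac\mu2\|P-P'\|^2\qquad\text{for all }P,P'.
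\end{equation}
All scores below are assumed finite and integrable, so that expected payments are defined.

From now on $Q$ is the point mass on the first bin. Let $P_{-i}$ be the conditional law, given $d_{-i}$, of the bin containing the leave-one-out imbalance $\rho_{-i}=(1-1/n)D-T$. Define the \emph{loss} of a report and the \emph{benchmark} by
\[
\ell(x)=D_\phi(Q\|P_x),\qquad b=D_\phi(Q\|P_{-i}).
\]
Then $S(P_{-i},Q)-S(P_x,Q)=\ell(x)-b$.

\begin{definition}[Clipped and unclipped penalties]\label{def:penalty}
The penalty of KKTZ is
\[
\Pi(x)=[\ell(x)-b]_++\zeta,
\]
where the offset $\zeta$ does not depend on $x$.\footnote{Scores are rewards here, as in the definition of propriety in KKTZ and in their description of the penalty. Their statement of the Savage representation has the opposite sign. Using that sign in the contrast would charge a player for improving the forecast.}
The part of the increase in loss that it leaves uncharged is
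\[
\eta(x)=\min\{\ell(x),b\}-\min\{\ell(d),b\}.
\]
The \emph{unclipped} penalty is $\Pi(x)=\ell(x)-b+\zeta$, and for it we set $\eta(x)=0$.
\end{definition}

The last assumption is the one named in Theorem~3 of KKTZ.

\begin{assumption}[Bregman betweenness]\label{as:bregman}
For every $x\in[0,d]$, almost surely, $\ell(x)\ge\ell(d)+D_\phi(P_d\|P_x)$.
\end{assumption}

\subsection{Approximate Bayesian Incentive Compatibility}

The expected gain from reporting $x$, with balancing profit and penalty included, is
\[
G(x)=\E\big[U^\alpha(x)-\Pi(x)\big]-\E\big[U^\alpha(d)-\Pi(d)\big].
\]

\begin{theorem}[Incentive guarantee for every player]\label{thm:main}
Let $\phi$ be $\mu$-strongly convex and let Assumptions~\ref{as:alloc}--\ref{as:bregman} hold. For either penalty of Definition~\ref{def:penalty} and every $x\in[0,d]$, we have $\eta(x)\ge0$ almost surely and
\begin{equation}\label{eq:main}
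G(x)\;\le\;\varepsilon(n)+\frac{\|w\|_*^2}{2\mu}+\|w\|_*\;\E\sqrt{\frac{2\eta(x)}{\mu}} .
\end{equation}
\end{theorem}

\begin{inwords}{Three sources of gain}
The first term comes from moving the day-ahead price. The second is the most that a linear profit can exceed a quadratic charge. The third comes from distorting the forecast while its loss is still below the benchmark, where the clipped penalty does not respond.
\end{inwords}

\begin{proof}
Fix $d_{-i}$, and write $\pi=\Pi(x)-\Pi(d)$ and $\eta=\eta(x)$. In the identity $u=[u-b]_++\min\{u,b\}$, both summands are nondecreasing in $u$. Hence, for either penalty, Assumption~\ref{as:bregman} and \eqref{eq:convex} give
\begin{equation}\label{eq:split}
\pi\ge0,\qquad\eta\ge0,\qquad\pi+\eta=\ell(x)-\ell(d)\ge\frac\mu2\|P_x-P_d\|^2 .
\end{equation}
Thus $\|P_x-P_d\|\le\sqrt{2\pi/\mu}+\sqrt{2\eta/\mu}$. Since $\|w\|_*\sqrt{2\pi/\mu}\le\pi+\|w\|_*^2/(2\mu)$ by the AM--GM inequality,
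\[
\langle w,P_x-P_d\rangle-\pi\;\le\;\frac{\|w\|_*^2}{2\mu}+\|w\|_*\sqrt{\frac{2\eta}{\mu}} .
\]
The left side has mean $G(x)-\E[U(x)-U(d)]$. Take expectations and apply Theorem~\ref{thm:consumer}.
\end{proof}

\begin{corollary}[The bound of KKTZ]\label{cor:bic}
Fix $\bar d,R,h,\kappa,r$. For every $\varepsilon>0$ there is $N$ with the following property. In any market with $n>N$ buyers satisfying the hypotheses of Theorem~\ref{thm:main} with these constants, for every player and every $x\in[0,d]$:
\begin{enumerate}[label=(\alph*)]
\item under either penalty, $\E[U(x)-\Pi(x)]-\E[U(d)-\Pi(d)]\le\varepsilon$, so $G(x)\le\varepsilon$ for a consumer;
\item under the clipped penalty, $G(x)\le\varepsilon+\|w\|_*^2/(2\mu)$, provided that $\eta(x)=0$ almost surely;
\item under the unclipped penalty, $G(x)\le\varepsilon+\|w\|_*^2/(2\mu)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose $N$ with $\varepsilon(N)\le\varepsilon$. Parts (b) and (c) are \eqref{eq:main} with $\eta=0$. Part (a) follows from Theorem~\ref{thm:consumer} and $\pi\ge0$.
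\end{proof}

For the Euclidean norm, $\|w\|_*=\|w\|_2$ and we recover \eqref{eq:target}. The proof in KKTZ subtracts $|\ell(x)-\ell(d)|$ from the gain in place of $\pi$. By \eqref{eq:split}, this substitution is correct exactly when $\eta(x)=0$, which is the condition in (b). The condition holds for all under-reports if $b\le\ell(d)$ almost surely.

\subsection{Limits of the Guarantee}

The proof is now complete. We finish by showing that neither the condition in Corollary~\ref{cor:bic}(b) nor the bound on prices can simply be omitted.

\begin{proposition}[Clipping can leave a persistent gain]\label{prop:counter}
For every $n\ge23$ there is a market with $n$ buyers that has the following properties for every $\mu>0$, with $\phi(P)=\frac\mu2\|P\|_2^2$. Assumptions~\ref{as:alloc}--\ref{as:bregman} hold for all players, with constants independent of $n$ and $\mu$. Under the clipped penalty, a prosumer with $\|w\|_2=20$ has an under-report with $G(x)=14$. In particular, \eqref{eq:target} fails for all $n\ge23$ when $\mu\ge20$ and $\varepsilon<4$.
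\end{proposition}

\begin{inwords}{Under-reporting down to the average}
Since $\rho_{-i}=\rho(D/n)$, the benchmark treats a player as if she had ordered the average consumption. A large buyer can cut her order, stay above that average, and still score as well as the benchmark.
\end{inwords}

\begin{proof}
\emph{Step 1: The market.} Player $i$ has demand $d=6$, and the other demands are independent and uniform on $[1,2]$. Let $D=T+6+Z$, where $Z$ is uniform on $[18,19]$ and independent of the demands. Valuations are distinct numbers in $(4,5)$. There is one day-ahead producer, with cost $1$ and capacity $2n+5$. There are two balancing units, with costs $2$ and $3$ and capacity $20$ each. Player $i$ owns the first, so $w=(0,20)$. The truthful imbalance $Z$ lies just below a capacity threshold, which is the configuration that Theorem~2 of KKTZ uses to show that a penalty is needed.

\smallskip\noindent
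\emph{Step 2: The assumptions.} Every order is accepted at price $1$. Under truthful reports the imbalance lies in $B_1$, so the real-time price is $2$. This gives Assumptions~\ref{as:alloc} and~\ref{as:price}. Assumption~\ref{as:var} holds with $h=\kappa=r=1/2$. Every player's truthful forecast equals $Q$, so Assumption~\ref{as:bregman} holds with equality.

\smallskip\noindent
\emph{Step 3: The deviation.} Take $x=3$. Since $0\le D\le2n+23\le3n$,
\[
\rho(3)=Z+3\in[21,22],\qquad\rho_{-i}=Z+6-D/n\in[21,25].
\]
Both lie in $B_2$. Hence $\ell(3)=b$ and $\ell(6)=0\le b$, so $\Pi(3)=\Pi(6)=\zeta$. The player's energy bill rises from $6$ to $3\cdot1+3\cdot3=12$, and her balancing profit rises from $0$ to $20$. Thus $G(3)=14$, whereas the right side of \eqref{eq:target} is $\varepsilon+200/\mu$.
\end{proof}

\begin{remark}[Role of the price range]\label{rem:range}
KKTZ express their consumer bound through the largest slope $L$ and the largest jump $H$ of the supply curve. These serve to bound by a constant $\Lambda$ the rise of $c$ over any interval of length $\bar d$. Such a local bound alone is not enough. Take $c(y)=\lceil y\rceil$, so that $L=H=1$. Let $d=2$ and $x=1$, let the other demands be uniform on $[1,2]$, and let $D=T+2$. Let valuations exceed all prices, and let there be a single balancing unit, of cost $\E\,c(T+2)$. The penalty is then constant, and by \eqref{eq:bill} a consumer gains exactly $1$ for every $n$.

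In this example prices in both stages grow with $n$. If $\Lambda$ and the top balancing cost $\bar c_K$ stay bounded, then Corollary~\ref{cor:bic} holds even without a bound on $R$. Indeed, Assumption~\ref{as:price} and Markov's inequality give $\Pr(c(T+d)>M)\le\bar c_K/M$ for $M>0$. On this event the first bracket of \eqref{eq:bill} is at most $\Lambda$. Off it, that bracket is unchanged when $c$ is replaced by $\min\{c,M\}$. The proof of Theorem~\ref{thm:consumer} therefore gives the same bound with $M$ in place of $R$, plus $\bar d\Lambda\bar c_K/M$. With $M=n^{1/4}$, both terms tend to zero.
\end{remark}

\section{Conclusion}

Under Assumptions~\ref{as:alloc}--\ref{as:bregman} and with a bounded price range, the incentive guarantee rests on two elementary inequalities. Cauchy--Schwarz shows that one buyer barely moves the expected day-ahead price. AM--GM shows that a quadratic charge absorbs a linear profit up to $\|w\|_*^2/(2\mu)$.

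The second step works only to the extent that the charge is collected. Multiplying $\phi$ by a positive constant scales $\eta$ and $\mu$ alike, so a stronger penalty of the same shape leaves the last term of \eqref{eq:main} unchanged. Removing the clipping eliminates that term and requires no further information from the operator.

\end{document}
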